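\documentclass{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ihat}{\hat{\imath}}
\newcommand{\hB}{\widehat B}
\newcommand{\hC}{\widehat C}
\newcommand{\bPhi}{\bar\Phi}

\title{Removing the Winner's Curse at Almost All Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest of $m$ noisy estimates can overstate its own mean by $\sqrt{2\log m}$ standard errors. Recent methods, such as the zoom correction, avoid this cost when few candidates are competitive. We show that most of it can be avoided no matter how many are. The winner's error can be estimated and subtracted at all sample sizes outside a small exceptional set, which depends on the unknown means. For independent Gaussian candidates, counting the near-winners gives a confidence interval of width $O(\sqrt{\log\log m})$ standard errors. For an arbitrary known covariance, adding a little noise and recomputing the maximum gives width $O((\log m)^{1/6})$. Both rates are minimax optimal, and we determine how they degrade to $\sqrt{\log m}$ as the exceptional set shrinks. The lower endpoints are valid at every sample size. The second rate extends to bounded observations with unknown distribution and dependence. For the population winner, no such improvement is possible.
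\end{abstract}

\section{Introduction}

A leaderboard, a multi-arm trial and a hyperparameter search all end in the same way: one candidate is declared the winner, and its score is reported. That score is too high, because the winner was chosen partly for its luck. The usual remedy is to widen the confidence interval until it reaches from the observed score down to the truth.

Recent work has made this widening adaptive. The zoom correction of Zrnic and Fithian \cite{zoom} discounts candidates that are far behind, and the method of Shi and Barber \cite{shi} pays only for the number of plausible winners. These methods help when the winner's curse is small. When it is large, their intervals are at least as wide as the curse itself. With $m$ independent and equally good candidates, the width is of order $\sqrt{\log m}$ standard errors however much data is collected.

A large bias, however, need not mean large uncertainty. We ask how much of the winner's curse can be \emph{removed}, without assumptions on the means and without holding out data or randomizing the selection. If coverage is required at every sample size, the order $\sqrt{\log m}$ cannot be improved. We show that this obstruction is fragile: it needs a sample size that is finely tuned to the unknown means. Once a small set of sample sizes is exempted, the minimax widths, in standard errors, change as follows.

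\begin{center}
\begin{tabular}{lcc}
\toprule
Target & every sample size & almost all sample sizes\\
\midrule
Winner, independent candidates & $\sqrt{\log m}$ & $\sqrt{\log\log m}$\\
Winner, worst-case covariance & $\sqrt{\log m}$ & $(\log m)^{1/6}$\\
Population winner & $\sqrt{\log m}$ & $\sqrt{\log m}$\\
\bottomrule
\end{tabular}
\end{center}

The reason is monotonicity. As the noise level grows, the winner's standardized error can only increase, and its total increase is of order at most $\sqrt{\log m}$. It is hard to estimate only where it is increasing quickly, and it cannot increase quickly for long. The last row bears on a feature of the zoom correction, which returns the same interval for the empirical and the population winner. Any method with that feature must forgo the gains in the first two rows.

\subsection{Problem setup}

We observe
\[X=\theta+\sigma\xi,\qquad \xi\sim N(0,\Sigma),\]
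where $\theta\in\R^m$ is unknown and $m\ge2$. The noise level $\sigma>0$ and the matrix $\Sigma$ are known, and $\Sigma_{ii}\le1$. One should think of $\sigma=n^{-1/2}$ for a sample size $n$. Section \ref{sec:np} drops Gaussianity and the knowledge of $\Sigma$.

The winner $\ihat$ is the smallest index maximizing $X_i$, and the target is $\theta_{\ihat}$. We call $B=\xi_{\ihat}$ the \emph{curse}, so that $\theta_{\ihat}=X_{\ihat}-\sigma B$. Given an estimate $\hB$ of the curse and a \emph{resolution} $\Delta\geq1$, we report the interval with endpoints
\begin{equation}\label{eq:int}
\hat t_\pm=X_{\ihat}-\sigma\hB\pm c_\alpha\,\sigma\Delta ,
\end{equation}
where $\alpha\in(0,1)$ is the error level. In the Gaussian model we take $c_\alpha=30/\alpha$. No attempt is made to optimize constants.

\subsection{Validity at almost all sample sizes}

The \emph{logarithmic measure} of a set $E\subseteq(0,\infty)$ is $\lambda(E)=\int_E d\sigma/\sigma$. We call a confidence procedure $\hC=\hC(X,\sigma)$ \emph{$(\alpha,\delta)$-valid} if
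\[\lambda\big\{\sigma>0:\ P_{\theta,\sigma}(\theta_{\ihat}\notin\hC)>\alpha\big\}\le\delta\qquad\text{for every }\theta\in\R^m.\]
The budget $\delta$ covers the whole half-line. For each $\theta$, all the exceptional sample sizes together weigh no more than one block $[n,e^{2\delta}n]$. The table above refers to a fixed $\delta$, which may be arbitrarily small.

This notion also gives an ordinary coverage guarantee when the sample size is not fixed precisely in advance. If $\log\sigma$ is independent of $\xi$ and has a density bounded by $D$, then coverage is at least $1-\alpha-D\delta$ for every $\theta$.

\subsection{Related work}

\paragraph{Solutions based on simultaneous inference.}
Intervals in this family \cite{sos,lsi,zoom,shi} contain $X_{\ihat}$. At $\theta=0$ and $\Sigma=I$, they can therefore cover only by having width about $\sigma\sqrt{2\log m}$ or more. This is so at every noise level, so exempting some noise levels does not help them. In return, they cover at every sample size, and some of them need only marginal tail bounds.

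\paragraph{Conditional and randomized solutions.}
Conditional \cite{lee} and hybrid \cite{akm} intervals move away from $X_{\ihat}$. They are valid at every noise level, so their worst-case width is of order at least $\sqrt{\log m}$ by Theorem \ref{thm:minimax}. Hoff and Tokdar \cite{hoff} show that exact coverage given the selection forces infinite expected width. Data fission \cite{fission} gives short intervals, but for a noisy winner.

\paragraph{Estimating the bias.}
Both of our estimators belong to known families. Tweedie's formula expresses the posterior mean of the error through the slope of a log-density, and Efron \cite{efron} used it to correct selection bias. The estimator of Section \ref{sec:count} measures this slope at the largest observation, much as in extreme value statistics \cite{hill}. The estimator of Section \ref{sec:inflate} is a finite difference in the noise level, in the spirit of Ito et al.\ \cite{ito} and of the variance gradient correction of Gupta et al.\ \cite{ghr}. The latter comes with tail bounds for weakly coupled optimization problems. What is new here are guarantees for arbitrary means, the rates, and the matching lower bounds.

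\paragraph{Exceptional sets.}
Cai et al.\ \cite{clm} obtain adaptive confidence bands by giving up coverage on a small set of locations. Our use of monotonicity resembles the proof that the energy of a spin glass concentrates at typical temperatures \cite{panchenko}. Lemma \ref{lem:rare} is a variant of Borel's growth lemma \cite{hayman}.

\section{Count correction}
\label{sec:count}

We start with independent candidates, $\Sigma=I$. Count the candidates that come within $1/\Delta$ standard errors of the winner, and set
\begin{equation}\label{eq:count}
\hB=\Delta\log N,\qquad N=\#\{i:\ X_i\ge X_{\ihat}-\sigma/\Delta\}.
\end{equation}
We call the resulting interval \eqref{eq:int} the \emph{count correction}. If the winner stands alone, then $N=1$ and nothing is subtracted.

To see the idea, suppose that the candidates near the top are all about $z$ standard errors above their means. Lowering a threshold by $1/\Delta$ standard errors multiplies their chance of exceeding it by about $e^{z/\Delta}$. Hence $N$ is $e^{z/\Delta}$ up to a random factor of constant order, and $\hB=z+O(\Delta)$.

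\begin{theorem}[Count correction]\label{thm:count}
Let $\Sigma=I$ and $\Delta\ge1$, and let $\hB$ be as in Eq.~\eqref{eq:count}. For every $\theta\in\R^m$:
\begin{itemize}
\item[(i)] $P(\theta_{\ihat}\ge\hat t_-)\ge1-\alpha/2$ for every $\sigma>0$;
\item[(ii)] $P(\theta_{\ihat}\le\hat t_+)\ge1-\alpha/2$ for all $\sigma$ outside a set of logarithmic measure at most
\[\delta_0=\frac{4}{\alpha\Delta^2}\left(1+\log\left(1+\frac{2\sqrt{\log m}}{\Delta}\right)\right).\]
\end{itemize}
Moreover, the integers $n\ge\Delta^2+2\Delta\sqrt{\log m}$ for which (ii) fails at $\sigma=n^{-1/2}$ satisfy $\sum 1/n\le3\delta_0$.
\end{theorem}

The iterated logarithm arises as follows. The count is misleading when candidates with errors $z$ and $z+\Delta$ compete for the top. Their relative chances of winning change at rate $z\Delta$ in $\log\sigma$, so the contest is settled within a window of length $1/(z\Delta)$. The contests take place at $z=\Delta,2\Delta,\dots$, up to $\sqrt{2\log m}$, and each takes place once. Their total length is a harmonic sum, of order $\Delta^{-2}\log\log m$.

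\section{Inflation correction}
\label{sec:inflate}

Under dependence, counting fails: duplicating a candidate changes $N$ but not the curse. Instead, we measure how quickly the maximum grows when noise is added. Let $\epsilon=\Delta^{-2}$ and $\tau^2=(1+\epsilon)^2-1$. With $W\sim N(0,\Sigma)$ independent of $X$, set
\begin{equation}\label{eq:inflate}
\hB=\frac{\E_W\max_i(X_i+\sigma\tau W_i)-\max_iX_i}{\sigma\epsilon}.
\end{equation}
We call the resulting interval the \emph{inflation correction}. The added noise is used only to estimate the curse, and the target is still the exact winner.

The curse is the derivative of the convex function $\sigma\mapsto\max_i(\theta_i+\sigma\xi_i)$, and \eqref{eq:inflate} imitates a difference quotient of this function. Inflating the noise by fresh randomness, rather than by rescaling $\xi$, costs $O(\epsilon^{-1/2})$ in any dimension. Let $b=\E\max_i\xi_i\le\sqrt{2\log m}$.

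\begin{theorem}[Inflation correction]\label{thm:inflate}
Let $\Sigma$ be arbitrary, let $\Delta\ge1$, and let $\hB$ be as in Eq.~\eqref{eq:inflate}. For every $\theta\in\R^m$:
\begin{itemize}
\item[(i)] $P(\theta_{\ihat}\ge\hat t_-)\ge1-\alpha/2$ for every $\sigma>0$;
\item[(ii)] $P(\theta_{\ihat}\le\hat t_+)\ge1-\alpha/2$ for all $\sigma$ outside a set of logarithmic measure at most $b/\Delta^3$.
\end{itemize}
\end{theorem}

Thus a curse of size $b$ can be reduced to order $b^{1/3}$. The proof also applies when $\E_W$ is replaced by an average over any number of draws. The method therefore needs only a maximization oracle, which matters when the candidates are subsets, paths or policies and $m$ is exponentially large.

\section{Optimal width}
\label{sec:minimax}

Our main result is that neither correction can be improved by more than a constant factor in the worst case. Define the minimax width
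\[w(\Sigma,\delta)=\inf_{\hC}\ \sup_{\theta,\sigma}\ \frac{\E_{\theta,\sigma}|\hC|}{\sigma},\]
where $|\hC|$ is Lebesgue measure. The infimum is over all $(\alpha,\delta)$-valid procedures, including randomized ones and ones that do not return intervals.

\begin{theorem}[Minimax width]\label{thm:minimax}
Fix $\alpha\in(0,1)$. For all $m\ge2$ and $\delta\in(0,1/8]$,
\[w(I_m,\delta)\asymp\sqrt{\frac{\log(1+\delta\log m)}{\delta}},\qquad\quad
\sup_\Sigma w(\Sigma,\delta)\asymp\frac{\sqrt{\log m}}{(1+\delta\log m)^{1/3}},\]
with constants that depend only on $\alpha$. The supremum is over $m\times m$ correlation matrices.
\end{theorem}

For fixed $\delta$, the rates are $\sqrt{\log\log m}$ and $(\log m)^{1/6}$. Both are of order $\sqrt{\log m}$ exactly when $\delta\lesssim1/\log m$. In particular, a procedure that is valid at every noise level has worst-case width of order at least $\sqrt{\log m}$. The hard instances behind that classical rate occupy a set of noise levels whose logarithmic measure vanishes as $m$ grows.

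The theorem also has a reading in which validity is not relaxed at all. Consider lower confidence bounds $\hat t$ of level $1-\alpha/2$ at \emph{every} $(\theta,\sigma)$. Ask for the smallest $w$ such that $P(\theta_{\ihat}-\hat t\le\sigma w)\ge1-\alpha/2$ outside a set of noise levels of logarithmic measure $\delta$. The answer is given by the same two rates. They are attained by $\hat t_-$, or by the Bonferroni bound when $\delta\log m\le1$. They cannot be beaten because $[\hat t,\hat t+\sigma w]$ is $(\alpha,\delta)$-valid.

Each lower bound requires a single prior under which the winner's mean is uncertain throughout a range of noise levels. For independent candidates, we let the number of candidates grow as their mean falls, at a rate that keeps a contest running at every noise level. Dependence permits more. We build many groups of candidates, each of which is hard at one noise level only. All groups share a noise component whose maximum acts as a gauge of $\sigma$ and hands the win to the group that is currently hard.

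\section{Extensions}
\label{sec:ext}

\subsection{Unknown distribution and dependence}
\label{sec:np}

Let $Z_1,Z_2,\dots$ be i.i.d.\ vectors in $[0,1]^m$ with mean $\theta$; for example, $Z_{ki}$ is the score of model $i$ on test example $k$. Nothing else is assumed about their distribution. At sample size $n$, let $X$ be the sample mean and $\sigma=n^{-1/2}$. Compute \eqref{eq:inflate} with $W\sim N(0,\widehat\Sigma)$, where $\widehat\Sigma=\frac1n\sum_{k\le n}(Z_k-X)(Z_k-X)^\top$.

\begin{theorem}[Inflation correction: nonparametric]\label{thm:np}
There is a universal constant $C$ such that the following holds with $c_\alpha=C/\alpha$, for every $\Delta\ge2$ and every distribution on $[0,1]^m$. For all $n\ge\Delta^6\log^4m$, we have $P(\theta_{\ihat}\ge\hat t_-)\ge1-\alpha/2$. For all such $n$ outside a set $\mathcal E$ with
\[\sum_{n\in\mathcal E}\frac1n\le\frac{9\sqrt{\log m}}{\Delta^3},\]
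we also have $P(\theta_{\ihat}\le\hat t_+)\ge1-\alpha/2$.
\end{theorem}

In the language of learning theory, consider empirical risk minimization over any class of $m$ hypotheses with a bounded loss. Its generalization gap can be of order $\sqrt{\log m/n}$. At almost all sample sizes $n\gtrsim\log^5m$, the training data determine this gap to within $O((\log m)^{1/6}/\sqrt n)$.

\subsection{Inference on the population winner}

The zoom interval also covers $\theta^*=\max_i\theta_i$ when its tail bound is symmetric \cite{zoom}, and so does the interval of \cite{shi} under independence. For this target, exceptional sets do not help. The proof is a standard sparse mixture argument.

\begin{prop}\label{prop:pop}
Let $\Sigma=I$, $\delta\le1/8$ and $m^{-3/8}\le(1-\alpha)/4$. If $\hC$ is $(\alpha,\delta)$-valid for $\theta^*$, then $\E_{0,\sigma}|\hC|\ge\frac{1-\alpha}{16}\,\sigma\sqrt{\log m}$ for some $\sigma\in[1,2]$.
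\end{prop}

Hence, at almost all sample sizes, the mean of the empirical winner is far easier to infer than the largest mean.

\section{Discussion}

We determined how much of the winner's curse can be removed. Outside a small set of sample sizes, what remains is of order $\sqrt{\log\log m}$ under independence and $(\log m)^{1/6}$ under the worst dependence.

These are results about rates. With our constants, the intervals beat the Bonferroni interval only for extremely large $m$, and we have not evaluated them empirically. The exceptional set also depends on $\theta$, so an analyst cannot check whether a given sample size lies in it. This affects only the upper endpoint; the lower endpoint, which guards against overstating the winner, is always valid.

Two questions remain. One is to calibrate the corrections well enough for practical use. The other is to characterize $w(\Sigma,\delta)$ for each covariance. Theorem \ref{thm:inflate} bounds it in terms of the Gaussian width $b$, but Theorem \ref{thm:minimax} shows that $b$ alone does not determine it.

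\appendix

\section{Proofs from Section \ref{sec:count}}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bPhi=1-\Phi$. For $z\in\R$ and $t\ge0$,
\begin{equation}\label{eq:tail}
e^{tz-t^2/2}\le\frac{\bPhi(z-t)}{\bPhi(z)}\le e^{t(z_++1)},
\end{equation}
and the ratio is nondecreasing in $z$. These facts follow, respectively, from a change of variables, the bound $\varphi(z)/\bPhi(z)\le z_++1$, and log-concavity of $\bPhi$.

Fix $\theta$, and write $\kappa=1/\Delta\le1$, $M=X_{\ihat}$ and $z_i(x)=(x-\theta_i)/\sigma$. The distribution function of $M$ is $F(x)=\prod_i\Phi(z_i(x))$, so $U=F(M)$ is uniform. Note that
\begin{equation}\label{eq:haz}
\sum_i\bPhi(z_i(x))\le\log(1/F(x)).
\end{equation}
We will compare the count $N$ with $\Lambda=\sum_i\bPhi(z_i(M)-\kappa)$.

\subsection{Technical lemmas}

\begin{lemma}[The count tracks $\Lambda$]\label{lem:track}
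We have $\E[N\mid M]\le1+\Lambda$ and $\E[(1+\Lambda)/N]\le6$.
\end{lemma}

\begin{proof}
Condition on $(M,\ihat)$ and write $z_j=z_j(M)$. The candidates $j\ne\ihat$ are counted independently, with probabilities $p_j=1-\Phi(z_j-\kappa)/\Phi(z_j)$. These satisfy $p_j\le\bPhi(z_j-\kappa)\le p_j+\bPhi(z_j)$. With $\mu=\sum_{j\neq\ihat}p_j$, the conditional mean of $N$ is $1+\mu\le1+\Lambda$. Moreover,
\[\E[1/N\mid M,\ihat]=\int_0^1\prod_{j\ne\ihat}(1-p_jv)\,dv\le\int_0^1e^{-\mu v}dv\le\frac2{1+\mu}.\]
By \eqref{eq:haz}, $1+\Lambda\le2+\mu+\log(1/U)\le(1+\mu)(2+\log(1/U))$. Since $\E\log(1/U)=1$, the second claim follows.
\end{proof}

\begin{lemma}[A large curse forces a large $\Lambda$]\label{lem:force}
For $\eta\in(0,1)$, with probability at least $1-3\eta$ we have $1+\Lambda\ge\eta^3e^{\kappa B-1/2}$.
\end{lemma}

\begin{proof}
Let $F(x_0)=\eta$, $q_i=\bPhi(z_i(x_0))$ and $Q_i=\sum_{j:\theta_j\le\theta_i}q_j$. By \eqref{eq:haz}, $\sum_iq_i\le1/\eta$. Also, the indices with $Q_i<\eta$ have total $q$-mass less than $\eta$. Hence each of the following events fails with probability at most $\eta$:
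\[M\ge x_0;\qquad X_i<x_0\text{ for all $i$ with }Q_i<\eta;\qquad\bPhi(\xi_i)\ge\eta^2q_i\text{ for all }i.\]
Suppose all three hold. Then $Q_{\ihat}\ge\eta$, and by \eqref{eq:tail},
\[R:=\bPhi(B-\kappa)/q_{\ihat}\ge\eta^2e^{\kappa B-1/2}.\]
If $R\le1$, the claim is immediate. Otherwise $M-\kappa\sigma<x_0$. Monotonicity of the ratio in \eqref{eq:tail} then gives $\bPhi(z_j(M)-\kappa)\ge Rq_j$ whenever $\theta_j\le\theta_{\ihat}$. Summing, $\Lambda\ge RQ_{\ihat}\ge\eta R$.
\end{proof}

We now let the noise level vary. For $u\in(0,1)$, let $x_u(\sigma)$ be the $u$-quantile of $M$, and write $z_i=(x_u(\sigma)-\theta_i)/\sigma$. With $h=-\log\Phi$ and $r=-h'=\varphi/\Phi$, the quantile is determined by $\sum_ih(z_i)=\log(1/u)$. Given $U=u$, candidate $i$ is the winner with probability $w_i=r(z_i)/\sum_jr(z_j)$. Implicit differentiation gives
\[x_u'(\sigma)=\bar z:=\sum_iw_iz_i=\E[B\mid U=u].\]
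Since $h$ is convex, $(x,\sigma)\mapsto\sigma\sum_ih((x-\theta_i)/\sigma)-\sigma\log(1/u)$ is jointly convex. The set where it is nonpositive is the epigraph of $x_u$, so $x_u$ is convex. Thus $\bar z$ is continuous and nondecreasing in $\sigma$, and it is at most $\lim_{\sigma\to\infty}x_u(\sigma)/\sigma=\Phi^{-1}(u^{1/m})$.

Define $y_u(\sigma)=\max\{\bar z,\Delta\}$. We call the pair $(u,\sigma)$ \emph{regular} if
\[y_u\big((1+\epsilon)\sigma\big)\le y_u(\sigma)+\Delta,\qquad\text{where }\epsilon=\frac1{\Delta\,y_u(\sigma)}.\]
Let $p(\sigma)$ be the probability that $(U,\sigma)$ is irregular.

\begin{lemma}[Irregular pairs are rare]\label{lem:rare}
We have $\int_0^\infty p(\sigma)\,d\sigma/\sigma\le\alpha\delta_0/4$. With $n_0=\Delta^2+2\Delta\sqrt{\log m}$, we also have $\sum_{n\ge n_0}p(n^{-1/2})/n\le3\alpha\delta_0/4$.
\end{lemma}

\begin{proof}
Fix $u$ and let $Y_u=\max\{\Phi^{-1}(u^{1/m}),\Delta\}$. Suppose $(u,\sigma)$ is irregular, and let $k=\lfloor y_u(\sigma)/\Delta\rfloor$, so that $1\le k\le Y_u/\Delta$. Then $y_u$ first reaches $(k+1)\Delta$ at some $s_k\in(\sigma,(1+\epsilon)\sigma]$, and $\epsilon\le1/(k\Delta^2)$. The point $s_k$ depends only on $u$ and $k$. So the irregular noise levels are covered by intervals, indexed by $k\le Y_u/\Delta$, of logarithmic measure at most $1/(k\Delta^2)$. Their total measure is at most $\Delta^{-2}(1+\log(Y_u/\Delta))$.

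Next, $\int_0^1Y_u\,du=\E\max\{\Delta,\max_i\xi_i\}\le\Delta+2\sqrt{\log m}$. Fubini's theorem and Jensen's inequality give the first claim.

For the second, the integers $n\ge n_0$ with $n^{-1/2}$ in the $k$th interval have $\sum1/n\le1/n_0+2/(k\Delta^2)$. After summing over $k$ and integrating over $u$, the terms $1/n_0$ contribute at most $(1+2\sqrt{\log m}/\Delta)/n_0=\Delta^{-2}\le\alpha\delta_0/4$.
\end{proof}

\begin{lemma}[At regular pairs, $\Lambda$ and $B$ are both governed by $y$]\label{lem:reg}
Let $(u,\sigma)$ be regular and let $y=y_u(\sigma)$. Given $U=u$,
\[\Lambda\le2e^{\kappa y+2}\log(1/u)\qquad\text{and}\qquad\E[(y-B)_+\mid U=u]\le\tfrac52\Delta+\big(-\Phi^{-1}(u)\big)_+ .\]
\end{lemma}

\begin{proof}
Let $y'=y+\Delta$ and $\gamma=\epsilon/(1+\epsilon)$. Since $\Delta\geq 1$, we have $\gamma y'=(y+\Delta)/(\Delta y+1)\ge\kappa$. Regularity gives $x_u((1+\epsilon)\sigma)\le x_u(\sigma)+\epsilon\sigma y'$. Hence the values $z_i^+$ of $z_i$ at noise level $(1+\epsilon)\sigma$ satisfy
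\[z_i^+\le\frac{z_i+\epsilon y'}{1+\epsilon}=z_i-t_i,\qquad t_i=\gamma(z_i-y').\]

\emph{First claim.} If $z_i\ge y'$, then $t_i\ge0$ and $z_i-t_i\ge y'$. By \eqref{eq:tail},
\[\bPhi(z_i^+)\ge e^{t_iy'}\bPhi(z_i)\ge e^{\kappa(z_i-y')}\bPhi(z_i).\]
Thus, for every $i$, we have $e^{\kappa(z_i)_+}\bPhi(z_i)\le e^{\kappa y'}(\bPhi(z_i)+\bPhi(z_i^+))$. The upper bound in \eqref{eq:tail}, with \eqref{eq:haz} at both noise levels, gives $\Lambda\le2e^{\kappa+\kappa y'}\log(1/u)$. Finally, $\kappa+\kappa y'\le\kappa y+2$.

\emph{Second claim.} Every $z_i$ is at least $\Phi^{-1}(u)$, which settles the case $\bar z\le\Delta$. Suppose $\bar z>\Delta$, so that $y=\bar z$. By convexity, $h(z_i-t_i)-h(z_i)\ge r(z_i)t_i$ for every $i$. If $z_i\ge y'$ and $0\le v\le t_i$, then
\[\frac{r(z_i-v)}{r(z_i)}\ge\frac{\varphi(z_i-v)}{\varphi(z_i)}\ge1+vy'.\]
Integrating over $v$ improves the bound for such $i$, so that for all $i$,
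\[h(z_i-t_i)-h(z_i)\ge r(z_i)\Big(t_i+\frac{y'}2(t_i)_+^2\Big).\]
The left-hand sides have a nonpositive sum, because $\sum_ih(z_i-t_i)\le\sum_ih(z_i^+)=\sum_ih(z_i)$. Since $\sum_iw_it_i=-\gamma\Delta$, we obtain
\[\sum_iw_i(z_i-y')_+^2\le\frac{2\Delta}{\gamma y'}\le2\Delta^2 .\]
Therefore $\sum_iw_i(\bar z-z_i)_+=\sum_iw_i(z_i-\bar z)_+\le(1+\sqrt2)\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}

Let $\eta=\alpha/8$.

\emph{Proof of (i).} By Lemmas \ref{lem:track} and \ref{lem:force} and Markov's inequality, with probability at least $1-4\eta$,
\[N\ge\eta(1+\Lambda)/6\ge\eta^4e^{\kappa B-1/2}/6.\]
On this event, $B\le\hB+\Delta\big(\tfrac12+\log6+4\log(8/\alpha)\big)\le\hB+c_\alpha\Delta$. This is equivalent to $\theta_{\ihat}\ge\hat t_-$.

\emph{Proof of (ii).} By Lemma \ref{lem:rare}, the set where $p(\sigma)>\alpha/4$ has logarithmic measure at most $\delta_0$. The corresponding integers $n\ge n_0$ have $\sum1/n\le3\delta_0$. Take $\sigma$ outside this set. Let $\mathcal R$ be the event that $(U,\sigma)$ is regular, and let $y=y_U(\sigma)$. Lemmas \ref{lem:track} and \ref{lem:reg} give
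\[\E[Ne^{-\kappa y}1_{\mathcal R}]\le1+2e^2\le16,\qquad\E[(y-B)_+1_{\mathcal R}]\le3\Delta.\]
Hence, with probability at least $1-\alpha/4-2\eta=1-\alpha/2$, both $\hB\le y+\Delta\log(16/\eta)$ and $y\le B+3\Delta/\eta$. On this event, $\hB-B\le\Delta(\log(128/\alpha)+24/\alpha)\le c_\alpha\Delta$. \qed

\section{Proofs from Section \ref{sec:inflate}}

Fix $\theta$, and couple all noise levels through the same $\xi$. Let $f(\sigma)=\max_i(\theta_i+\sigma\xi_i)$, and let $B(\sigma)$ be the curse at noise level $\sigma$. The function $f$ is convex and $B(\sigma)$ is a subgradient. With $s=1+\epsilon$, it follows that
\begin{equation}\label{eq:sandwich}
B(\sigma)\le\frac{f(s\sigma)-f(\sigma)}{\sigma\epsilon}\le B(s\sigma).
\end{equation}
If $i^*$ maximizes $\theta_i$, then $\xi_{i^*}\le B(\sigma)\le\max_i\xi_i$. Thus $\bar B(\sigma)=\E B(\sigma)$ is nondecreasing, with values in $[0,b]$.

\subsection{Technical lemmas}

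\begin{lemma}[Adding noise imitates rescaling it]\label{lem:pisier}
Let $R=\big(\E_W\max_i(X_i+\sigma\tau W_i)-f(s\sigma)\big)/(\sigma\epsilon)$. Then $\E e^{tR}\le e^{6t^2\Delta^2}$ for all $t\in\R$.
\end{lemma}

\begin{proof}
We use the rotation argument of Maurey and Pisier \cite{pisier}. Write $\xi=AG$ and $W=AG'$, where $G,G'$ are independent standard Gaussian vectors and the rows of $A$ have norm at most one. The function $g(x)=\max_i(\theta_i/\sigma+s(Ax)_i)$ is $s$-Lipschitz.

Let $G_v=G\cos v+G'\sin v$, and choose $a\in(0,\pi/2)$ with $\cos a=1/s$. Then $\tan a=s\sin a=\tau$, and
\[\epsilon R=\E[g(G_a)-g(G_0)\mid G],\qquad g(G_a)-g(G_0)=\int_0^a\langle\nabla g(G_v),\dot G_v\rangle\,dv .\]
For each $v$, the derivative $\dot G_v$ is standard Gaussian and independent of $G_v$. Two applications of Jensen's inequality give $\E e^{t\epsilon R}\le e^{t^2a^2s^2/2}$. Finally, $a^2s^2\le4\tau^2\le12\epsilon$ and $1/\epsilon=\Delta^2$.
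\end{proof}

\subsection{Proof of Theorem \ref{thm:inflate}}

By \eqref{eq:sandwich},
\[R\le\hB-B(\sigma)\le R+B(s\sigma)-B(\sigma).\]
By Lemma \ref{lem:pisier}, each of $R$ and $-R$ exceeds $\Delta\sqrt{24\log(4/\alpha)}\le6\Delta/\alpha$ with probability at most $\alpha/4$. This proves (i). For (ii), monotonicity gives
\[\int_0^\infty\big(\bar B(s\sigma)-\bar B(\sigma)\big)\frac{d\sigma}\sigma\le b\log s\le\frac b{\Delta^2}.\]
So $\bar B(s\sigma)-\bar B(\sigma)\le\Delta$ outside a set of logarithmic measure $b/\Delta^3$. For such $\sigma$, the nonnegative variable $B(s\sigma)-B(\sigma)$ exceeds $4\Delta/\alpha$ with probability at most $\alpha/4$. Hence $\hB-B(\sigma)\le10\Delta/\alpha$ with probability at least $1-\alpha/2$. \qed

\section{Proofs from Section \ref{sec:minimax}}

\subsection{Technical lemmas}

\begin{lemma}[Flat posteriors force wide intervals]\label{lem:bayes}
Let $\theta$ be drawn from a prior, and let $\mathcal J\subseteq[1,2]$ be an interval with $\lambda(\mathcal J)\ge2\delta$. Suppose that for each $\sigma\in\mathcal J$ there are data $\mathcal D$ that determine $X$, and a $\mathcal D$-measurable event $\mathcal A$, such that
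\begin{itemize}
\item[(a)] $P(\mathcal A^c)\le(1-\alpha)/4$;
\item[(b)] on $\mathcal A$, the law of $\theta_{\ihat}$ given $\mathcal D$ has a density bounded by $H$.
\end{itemize}
Then $w(\Sigma,\delta)\ge(1-\alpha)/(8H)$.
\end{lemma}

\begin{proof}
Let $\hC$ be $(\alpha,\delta)$-valid. For every $\theta$, its coverage averaged over $\mathcal J$ with respect to $\lambda$ is at least $(1-\alpha)/2$. Hence for some $\sigma\in\mathcal J$, its coverage under the prior is at least $(1-\alpha)/2$. That coverage is at most $P(\mathcal A^c)+H\,\E|\hC|$, and $\sigma\le2$.
\end{proof}

Take $\Sigma=I$, i.i.d.\ standard normal means and $\mathcal J=[1,2]$. The posterior of $\theta_{\ihat}$ is Gaussian with variance at least $1/2$, so
\begin{equation}\label{eq:base}
w(I_m,\delta)\ge(1-\alpha)/8.
\end{equation}
The next two lemmas each bound the width below by a multiple of a number $\Delta$. By \eqref{eq:base}, we may assume that $\Delta$ exceeds any given constant depending on $\alpha$. In both proofs, $K\ge1$ is a large constant depending only on $\alpha$, and $\Delta\ge K$. We write $C_K$ for constants depending only on $K$. We use $\mathcal J=[1,1+4\delta]\subseteq[1,3/2]$, for which $\lambda(\mathcal J)\ge2\delta$.

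\begin{lemma}[Independent candidates]\label{lem:lowind}
We have $w(I_m,\delta)\gtrsim\sqrt{\log(1+\delta\log m)/\delta}$.
\end{lemma}

\begin{proof}
Let $L>0$ solve $Le^{2L}=2\delta\log m$, and let $\Delta^2=L/(4\delta)$. Since $Le^{2L}\le e^{3L}-1$, we have $L\ge\frac13\log(1+\delta\log m)$. It suffices to show $w\gtrsim\Delta$.

\paragraph{The prior.} Choose $\bar\rho$ so that $\frac{\rho}{m\Delta}e^{\rho^2/2}$ is a probability density on $[\Delta,\bar\rho]$. Since $(2\Delta e^L)^2/2=\log m$, we have $\bar\rho\ge2\Delta e^L$. Draw $\rho_1,\dots,\rho_m$ independently from this density, and set
\[\theta_i=\vartheta(\rho_i),\qquad\vartheta(\rho)=-\int_\Delta^\rho\Big(1+\frac{\log(t/\Delta)}{\Delta^2}\Big)dt .\]
Fix $\sigma\in\mathcal J$ and let $\rho_*=\Delta e^{(\sigma-1)\Delta^2}\in[\Delta,\Delta e^L]$. The function $\vartheta(\rho)+\sigma\rho$ is maximized at $\rho_*$; call its maximum $x_*$. The deficit $D(\rho)=(x_*-\vartheta(\rho)-\sigma\rho)/\sigma$ has $D(\rho_*)=D'(\rho_*)=0$ and $D''(\rho)=1/(\sigma\Delta^2\rho)$. Therefore
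\begin{equation}\label{eq:D}
\frac{(\rho-\rho_*)^2}{4\Delta^2\max\{\rho,\rho_*\}}\le D(\rho)\le\frac{(\rho-\rho_*)^2}{2\Delta^2\min\{\rho,\rho_*\}}.
\end{equation}
Let $T_i=\rho_*(X_i-x_*)/\sigma$, so that $\xi_i=\rho_i+D(\rho_i)+T_i/\rho_*$. The joint density of $(\rho_i,T_i)$, multiplied by $m$, is
\[\nu(\rho,t)=\frac{\rho}{\sqrt{2\pi}\,\Delta\rho_*}\,e^{-\rho v-v^2/2},\qquad v=D(\rho)+\frac t{\rho_*}.\]

\paragraph{Bounds on $\nu$.} Let $|t|\le K$. For $\rho\in[\rho_*,\rho_*+\Delta]\subseteq[\Delta,\bar\rho]$, we have $\rho\le2\rho_*$. By \eqref{eq:D}, also $\rho D(\rho)\le1$ and $|v|\le2$. Hence, with $c=e^{-3}/\sqrt{2\pi}$,
\begin{equation}\label{eq:nulow}
\nu(\rho,t)\ge\frac c\Delta\,e^{-2t_+}\qquad\text{for }\rho\in[\rho_*,\rho_*+\Delta].
\end{equation}
For arbitrary $\rho$, let $a=(\rho-\rho_*)_+/\Delta$. Then $\rho/\rho_*\le1+a$ and $\rho D(\rho)\ge a^2/4$, so
\begin{equation}\label{eq:nuup}
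\nu(\rho,t)\le\frac{1+a}\Delta\,e^{-a^2/4+K(1+a)}\le\frac{C_K}\Delta .
\end{equation}

\paragraph{Locating the winner.} Integrating \eqref{eq:nulow} over $t\in[-K,0]$ and using independence gives $P(\max_iT_i<-K)\le e^{-cK}$. A union bound gives
\[P\big(\max_iT_i>K\big)\le\frac1\Delta\int_\Delta^{\bar\rho}e^{-\rho(D(\rho)+K/\rho_*)}\,d\rho .\]
For $\rho\ge\rho_*/2$, \eqref{eq:D} gives $\rho D(\rho)\ge(\rho-\rho_*)^2/(8\Delta^2)$. This range contributes at most $\sqrt{8\pi}\,e^{-K/2}$. For $\rho<\rho_*/2$, we have
\[D(\rho)+\frac K{\rho_*}\ge\frac{\rho_*}{16\Delta^2}+\frac K{\rho_*}\ge\frac{\sqrt K}{2\Delta}.\]
This range contributes at most $2/\sqrt K$. So for large $K$, the event $\mathcal A=\{|T_{\ihat}|\le K\}$ satisfies condition (a) of Lemma \ref{lem:bayes}.

\paragraph{The posterior.} The pairs $(\rho_i,X_i)$ are independent, so the density of $\rho_{\ihat}$ given $X$ is proportional to $\nu(\cdot,T_{\ihat})$. On $\mathcal A$, it is at most $C_K/\Delta$ by \eqref{eq:nulow} and \eqref{eq:nuup}. Since $\vartheta'\le-1$, the same bound holds for $\theta_{\ihat}$. Lemma \ref{lem:bayes} with $\mathcal D=X$ completes the proof.
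\end{proof}

\begin{lemma}[Dependent candidates]\label{lem:lowdep}
For some $m\times m$ correlation matrix $\Sigma$, we have $w(\Sigma,\delta)\gtrsim\sqrt{\log m}/(1+\delta\log m)^{1/3}$.
\end{lemma}

\begin{proof}
Let $\Delta=\frac15\sqrt{\log m}/(1+\delta\log m)^{1/3}$ and $J=\lceil4\delta\Delta^2\rceil$. For $k=0,\dots,J$, let $\sigma_k=1+k/\Delta^2\in[1,2]$. Below, the variables $\zeta_{kj},\zeta'_p,\zeta''_q$ are independent standard normal.

\paragraph{The groups.} Let $A=\int_\Delta^{2\Delta}\frac\rho\Delta e^{\rho^2/2}d\rho$ and $m_0=\lceil A\rceil$. For $0\le k\le J$ and $j\le m_0$, draw $\rho_{kj}$ independently from the density $\frac{\rho}{A\Delta}e^{\rho^2/2}$ on $[\Delta,2\Delta]$. Set
\[V_{kj}=-\sigma_k\rho_{kj}+\sigma\zeta_{kj}.\]

\paragraph{The gauge.} Let $p$ range up to $m_1=\lceil1/\bPhi(2J\Delta)\rceil$, and let $q$ range up to $m_2=\lceil1/\bPhi(J\Delta)\rceil$. Choose $a_k\in[0,3/5]$ and $a_k'=\sqrt{1-a_k^2}$ with $2a_k+a_k'=1+k/J$. The candidates are
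\[X_{kjpq}=\frac1{\sqrt2}\Big(V_{kj}+\sigma(a_k\zeta'_p+a_k'\zeta''_q)-(J+k)\Delta-\frac{k^2}{2\Delta}\Big).\]
Given the $\rho_{kj}$, this has the form $\theta+\sigma\xi$. Here $\xi$ has a fixed correlation matrix, and the prior on $\theta$ does not depend on $\sigma$.

For large $\Delta$, we have $m_0\le e^{2\Delta^2}$, $m_1\le e^{4J^2\Delta^2}$ and $m_2\le e^{J^2\Delta^2}$. The logarithm of the number of candidates is thus at most
\[8J^2\Delta^2\le16\Delta^2+256\delta^2\Delta^6\le\log m.\]
We duplicate a candidate as often as needed to have exactly $m$.

\paragraph{Locating the winner.} Fix $\sigma=1+y/\Delta^2\in\mathcal J$, so that $0\le y\le J$. By \eqref{eq:tail}, each of the bounds
\[\big|\max_p\zeta'_p-2J\Delta\big|\le K/\Delta,\qquad\big|\max_q\zeta''_q-J\Delta\big|\le K/\Delta\]
fails with probability at most $2e^{-K}+\exp(-e^{K-1/2})$. When both hold, for all $k$ and $j$,
\begin{equation}\label{eq:gauge}
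\sqrt2\,\Delta\max_{p,q}X_{kjpq}=\Delta V_{kj}-\frac{(k-y)^2}2+\Big(Jy+\frac{y^2}2\Big)+e_k,\qquad|e_k|\le3K.
\end{equation}

Next, let $T_{kj}=\Delta(\zeta_{kj}-\rho_{kj})$, so that $\Delta V_{kj}=(y-k)\rho_{kj}/\Delta+\sigma T_{kj}$. The joint density of $(\rho_{kj},T_{kj})$, multiplied by $m_0$, is
\[\frac{m_0}A\cdot\frac{\rho}{\sqrt{2\pi}\,\Delta^2}\exp\Big(-\frac{\rho t}\Delta-\frac{t^2}{2\Delta^2}\Big),\qquad\text{where }1\le\frac{m_0}A\le2.\]
Integrating shows that $P(\max_jT_{kj}>t)\le e^{-t}$ for $t\ge0$, and that $P(\max_jT_{kj}<-K)\le e^{-K/5}$. Let $k_0$ be an integer nearest to $y$. Except with probability $4e^{-K}+e^{-K/5}$, we have $T_{kj}\le K+|k-y|$ for all $k,j$, and $\max_jT_{k_0j}\ge-K$. In that case,
\[\Delta V_{kj}\le2K+4|k-y|\quad\text{for all }k,j,\qquad\Delta\max_jV_{k_0j}\ge-2K-1.\]

Let $(k,j)$ now denote the first two indices of the winner. Comparing it with group $k_0$ in \eqref{eq:gauge} gives $\Delta V_{kj}-(k-y)^2/2\ge-10K$. Together with the upper bound on $\Delta V_{kj}$, this implies the event
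\[\mathcal A=\big\{|k-y|\le11K,\ |\Delta V_{kj}|\le46K\big\}.\]
So for large $K$, the event $\mathcal A$ satisfies condition (a) of Lemma \ref{lem:bayes}.

\paragraph{The posterior.} Let $\mathcal D$ consist of all the variables $V$, $\zeta'$ and $\zeta''$. These determine $X$ and $\mathcal A$. Given $\mathcal D$, the winner's $\rho_{kj}$ has a density on $[\Delta,2\Delta]$ proportional to
\[\rho\,\exp\left(\frac{\rho^2}2\Big(1-\frac{\sigma_k^2}{\sigma^2}\Big)-\frac{\sigma_kV_{kj}\,\rho}{\sigma^2}\right).\]
On $\mathcal A$, we have $|\sigma_k-\sigma|\le11K/\Delta^2$ and $|V_{kj}|\le46K/\Delta$. The exponent is then bounded in absolute value by $C_K$, and the density is at most $C_K/\Delta$. The winner's mean is an affine function of $\rho_{kj}$ with slope $-\sigma_k/\sqrt2$. Lemma \ref{lem:bayes} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

The lower bounds are Lemmas \ref{lem:lowind} and \ref{lem:lowdep}. For the upper bounds, let $t=\delta\log m$. If $t\le1$, both rates are of order $\sqrt{\log m}$, and the Bonferroni interval attains them.

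Suppose $t>1$. For $\Sigma=I$, apply Theorem \ref{thm:count} with $\Delta^2=10\log(1+t)/(\alpha\delta)$. Then $\Delta^2\ge4/\delta$, so $2\sqrt{\log m}/\Delta\le\sqrt t\le t$ and
\[\delta_0\le\frac{2\delta}5\cdot\frac{1+\log(1+t)}{\log(1+t)}\le\delta .\]
For general $\Sigma$, apply Theorem \ref{thm:inflate} with $\Delta=(\sqrt{2\log m}/\delta)^{1/3}\asymp\sqrt{\log m}/(1+t)^{1/3}$. In both cases the interval is $(\alpha,\delta)$-valid and has width $2c_\alpha\sigma\Delta$. \qed

\section{Proofs from Section \ref{sec:ext}}

Let $\Sigma$ be the covariance of $Z_1$, let $\xi\sim N(0,\Sigma)$, and let $S=\sqrt n(X-\theta)$. Below, $C$ denotes universal constants.

\subsection{Technical lemmas}

The following is a simple case of the interpolation method used in \cite{cck}.

\begin{lemma}[Gaussian comparison]\label{lem:clt}
Suppose $\psi\in C^3(\R^m)$ satisfies $|D^3\psi(x)[u,v,w]|\le H\|u\|_\infty\|v\|_\infty\|w\|_\infty$ for all $x,u,v,w$. Then $|\E\psi(S)-\E\psi(\xi)|\le H/\sqrt n$.
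\end{lemma}

\begin{proof}
Let $Y_k=(Z_k-\theta)/\sqrt n$, let $Y_k'$ be independent copies, and take $\xi$ independent of all of these. For $S_t=\sqrt t\,S+\sqrt{1-t}\,\xi$, Gaussian integration by parts gives
\[\frac d{dt}\E\psi(S_t)=\frac12\sum_{k=1}^n\Big(t^{-1/2}\,\E D\psi(S_t)[Y_k]-\E D^2\psi(S_t)[Y_k',Y_k']\Big).\]
Expand the $k$th term around $S_t-\sqrt t\,Y_k$, which is independent of $Y_k$ and $Y_k'$. The first-derivative term has mean zero, and the second-derivative terms cancel. Since $\|Y_k\|_\infty,\|Y_k'\|_\infty\le n^{-1/2}$, the remainder is at most $\frac32Hn^{-3/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:np}}

Let $g(x)=\max_i(\sqrt n\,\theta_i+x_i)$. With $W\sim N(0,\Sigma)$, define
\[\Psi(x)=\E_W\,g(x+\tau W)-g((1+\epsilon)x),\qquad\Gamma(x)=g((1+\epsilon)x)-2g(x)+g((1-\epsilon)x).\]
Let $\Xi$ be the change in $\E_W\,g(S+\tau W)$ when $\Sigma$ is replaced by $\widehat\Sigma$. The curse $B=S_{\ihat}$ is a subgradient of $t\mapsto g(tS)$ at $t=1$. It therefore lies between the left and right difference quotients, and
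\begin{equation}\label{eq:npdec}
0\le\epsilon(\hB-B)-\Psi(S)-\Xi\le\Gamma(S).
\end{equation}

\paragraph{The covariance.} We use the following bound of Chatterjee \cite{chatterjee}. If $G,G'$ are Gaussian vectors in $\R^m$ with equal means, then
\[|\E\max_iG_i-\E\max_iG_i'|\le\sqrt{\gamma\log m},\qquad\gamma=\max_{i,j}\big|\E(G_i-G_j)^2-\E(G_i'-G_j')^2\big|.\]
Hoeffding's inequality gives $\E\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le C\sqrt{\log m/n}$. Hence $\E|\Xi|\le C\tau(\log^3m/n)^{1/4}\le C/\Delta$.

\paragraph{The Gaussian approximation.} Let $\beta=\Delta\log m$. In $|\Psi|$ and $\Gamma$, replace $g$ by $\beta^{-1}\log\sum_ie^{\beta(\sqrt n\theta_i+x_i)}$, and replace $|t|$ by $(t^2+\beta^{-2})^{1/2}$. This changes both functions by at most $C/\Delta$ uniformly. For $k\le3$, the $k$th derivatives of the two replacements are bounded by $C\beta^{k-1}$, as multilinear forms with respect to $\|\cdot\|_\infty$. By the chain rule, Lemma \ref{lem:clt} applies with $H=C\beta^2$. Since $n\ge\Delta^6\log^4m$, we have $\beta^2/\sqrt n\le1/\Delta$. Thus
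\[\E|\Psi(S)|\le\E|\Psi(\xi)|+C/\Delta,\qquad\E\Gamma(S)\le\E\Gamma(\xi)+C/\Delta .\]

Lemma \ref{lem:pisier} gives $\E|\Psi(\xi)|\le\sqrt{12}/\Delta$. Let $\bar B$ be the mean curse in the Gaussian model with parameters $(\theta,\Sigma)$. As in \eqref{eq:sandwich}, convexity gives $\E\Gamma(\xi)\le\epsilon d_n$, where
\[d_n=\bar B\big((1+\epsilon)/\sqrt n\big)-\bar B\big((1-\epsilon)/\sqrt n\big).\]
Dividing \eqref{eq:npdec} by $\epsilon=\Delta^{-2}$, we obtain
\[\E(B-\hB)_+\le C\Delta,\qquad\E(\hB-B)_+\le C\Delta+d_n .\]

\paragraph{The exceptional set.} Let $\mathcal E=\{n\ge\Delta^6\log^4m:\ d_n>\Delta\}$. Both coverage claims follow from Markov's inequality, so it remains to bound the size of $\mathcal E$. Every $n\in\mathcal E$ is at least $1/\epsilon$. For each $\sigma$, the integers $n\ge1/\epsilon$ with $1-\epsilon\le\sigma\sqrt n\le1+\epsilon$ satisfy
\[\sum\frac1n\le\epsilon+2\log\frac{1+\epsilon}{1-\epsilon}\le6\epsilon.\]
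Integrating against $d\bar B(\sigma)$ gives $\sum_{n\ge1/\epsilon}d_n/n\le6\epsilon b$. Therefore $\sum_{n\in\mathcal E}1/n\le6b/\Delta^3\le9\sqrt{\log m}/\Delta^3$. \qed

\subsection{Proof of Proposition \ref{prop:pop}}

Let $A=\frac12\sqrt{\log m}$. Draw $a$ uniformly from $[0,A]$, place it in a uniformly random coordinate of $\theta$, and set the other coordinates to zero. Then $\theta^*=a$. As in Lemma \ref{lem:bayes}, for some $\sigma\in[1,2]$ the coverage under this prior is at least $(1-\alpha)/2$.

Given $a$, the $\chi^2$-divergence of the law of $X$ from $N(0,\sigma^2I)$ is $(e^{a^2/\sigma^2}-1)/m\le m^{-3/4}$. The total variation distance is therefore at most $m^{-3/8}$, and
\[\frac{1-\alpha}2\le m^{-3/8}+\frac1A\int_0^AP_{0,\sigma}(a\in\hC)\,da\le\frac{1-\alpha}4+\frac{\E_{0,\sigma}|\hC|}A .\]
Rearranging and using $\sigma\le2$ proves the claim. \qed

\end{document}
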